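\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{A Convex Change of Variables for the\\
Multispectral Phase Retrieval Prox Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting methods for multispectral phase retrieval call a proximal operator
whose objective is a non-convex quartic. Roig-Solvas, Makowski and Brooks proved
that every local minimizer of this objective is global. Their proof, like the
shorter one available for double well potentials, uses first and second order
optimality conditions to build a certificate of global optimality. In this paper
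we obtain the theorem from one substitution: when a suitable coordinate is
replaced by the squared norm of the variable, the objective becomes a convex
quadratic on a convex set. The proof uses no derivatives, multipliers or case
distinctions. The same substitution gives uniqueness of the minimizer under a
condition weaker than theirs, and it extends the theorem to any convex loss on
the measured intensity.
\end{abstract}

\noindent\textbf{Key words.} Proximal Operators, Phase Retrieval, Hidden Convexity

\section{Introduction}

Proximal splitting methods, such as consensus ADMM, minimize a sum of functions
by treating each term separately through its proximal (\emph{prox}) operator
\cite{Boyd,Parikh}. In multispectral phase retrieval each term measures the
misfit between an observed intensity $b\ge0$ and a sum of squared projections
$\|Ay\|^2$ of the unknown signal, where $A\in\C^{K\times M}$ and $\|\cdot\|$ is
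the Euclidean norm. Evaluating the prox operator of such a term at $w\in\C^M$
means solving
\begin{equation}\label{prox}
  \min_{y\in\C^M}\quad \left(\|Ay\|^2-b\right)^2+\|y-w\|^2 .
\end{equation}
This problem is in general not convex. Nevertheless, Roig-Solvas, Makowski and
Brooks \cite[Theorem 2.5]{RMB} showed that its local minimizers are all global.
They relax the problem to a convex one in twice as many variables, locate the
local minimizers by eigenvalue interlacing for the Hessian, and verify the KKT
conditions of the relaxation.

Results of this type go back to the work of Mart\'inez on the trust-region
subproblem \cite{Martinez}, and are known for double well potentials \cite{XSFX},
$p$-regularized subproblems \cite{HSY} and complex generalized trust-region
subproblems \cite{WSX}. In particular, the real form of the theorem is a case of
an earlier result of Xia, Sheu, Fang and Xing \cite[Corollary 1(ii)]{XSFX}, whose
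proof is the simplest we know of. It rests on three lemmas. The first gives the
gradient and Hessian conditions at a local minimizer. The second tests the
Hessian on a chosen vector to bound the multiplier. The third uses this bound to
construct a convex quadratic minorant that certifies global optimality.

In this work we replace these three steps by a change of variables that makes the
problem convex. Its ingredients are known. Adjusting the norm of a vector along a
lowest eigenvector is the classical treatment of the trust-region ``hard case''
\cite{MS}. Shifting a quadratic form by its least eigenvalue is a standard way to
convexify it \cite{FJ,HK}. The closest construction is that of Jiang, Yue and
Zhou \cite[Theorem 2.1]{JYZ} for cubic regularization. They combine both devices
with an additional variable $r\ge\|x\|^2$, and use optimality conditions to match
the \emph{global} solutions of the resulting relaxation with those of the
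original problem. Our observation is that in \eqref{prox} the variable
$r=\|x\|^2$ can \emph{replace} one coordinate. Nothing is then relaxed, and
\emph{local} minimizers carry over by continuity, in the manner familiar from the
study of open parametrizations \cite{LKB,NR}. We claim only this proof as our
contribution, and we do not use any of the cited results in it.

The paper is organized in two further sections. Section~\ref{sec:global} writes
\eqref{prox} over the reals and proves global optimality and uniqueness.
Section~\ref{sec:conclusions} summarizes what the argument saves.

\section{Global Optimality in the Prox Problem}\label{sec:global}

As in \cite{RMB}, we state the results for the real problem
\begin{equation}\label{P1}\tag{P1}
  \min_{x\in\R^N}\quad f(x)=\left(\|x\|^2-b\right)^2+\|x-u\|_\Sigma^2 ,
\end{equation}
where $\|z\|_\Sigma^2=z^T\Sigma z$. Throughout, $\Sigma$ is diagonal and positive
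definite, and \emph{its least eigenvalue $\sigma$ has an eigenspace $E$ of
dimension at least two}. The vector $u\in\R^N$ is arbitrary. This includes the
setting of \cite{RMB}, where $u\ge0$ and every eigenvalue of $\Sigma$ is repeated
(see the proof of Lemma 2.2 there).

\subsection{Reduction to the Reals}

This subsection only connects \eqref{prox} with \eqref{P1}. If $A=0$, the only
local minimizer of \eqref{prox} is $y=w$, so assume $A\neq0$. Take an orthonormal
eigenbasis $q_1,\dots,q_M$ of $A^HA$, ordered so that the positive eigenvalues
are $\lambda_1,\dots,\lambda_m$. Put $N=2m$ and, for $j\le m$, define
\[
  x_{2j-1}+\mathrm{i}\,x_{2j}=\sqrt{\lambda_j}\,q_j^Hy,\qquad
  u_{2j-1}+\mathrm{i}\,u_{2j}=\sqrt{\lambda_j}\,q_j^Hw,\qquad
  \Sigma_{2j-1,2j-1}=\Sigma_{2j,2j}=\frac1{\lambda_j}.
\]
The objective of \eqref{prox} becomes $f(x)+\sum_{j>m}|q_j^H(y-w)|^2$, and these
two terms depend on separate coordinates of $y$. Hence $y$ is a local
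(respectively, global) minimizer of \eqref{prox} exactly when the sum vanishes
and $x$ is a local (respectively, global) minimizer of \eqref{P1}. Every
eigenvalue of $\Sigma$ is repeated, as required.\footnote{The real matrix in
\cite[(2.2)]{RMB} omits the off-diagonal blocks $\pm\operatorname{Im}(A^HA)$.
Diagonalizing over $\C$, as here, shows that the form of \eqref{P1} is unaffected.}

\subsection{Proof by a Change of Variables}

We first introduce the new variables and check in Lemma~\ref{lem} that they make
\eqref{P1} convex. Theorem~\ref{thm} then follows by continuity, and
Corollary~\ref{cor} treats uniqueness.

Since $\dim E\ge2$, there is a unit vector $e\in E$ orthogonal to $u$. For
$x\in\R^N$ write
\begin{equation}\label{sub}
  x=v+se,\qquad v\perp e,\qquad r=\|x\|^2=\|v\|^2+s^2 .
\end{equation}
We use $r$ in place of $s$. The pair $(v,r)$ ranges over the convex set
$C=\{(v,r): v\perp e,\ r\ge\|v\|^2\}$, on which we consider the problem
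\begin{equation}\label{P2}\tag{P2}
  \min_{(v,r)\in C}\quad
  g(v,r)=(r-b)^2+\|v-u\|_\Sigma^2+\sigma\left(r-\|v\|^2\right).
\end{equation}

\begin{lemma}\label{lem}
The function $g$ is convex, and $f(x)=g(v,r)$ for every $x\in\R^N$.
\end{lemma}

\begin{proof}
Up to affine terms, $g$ is the non-negative quadratic form
$r^2+v^T(\Sigma-\sigma I)v$, so it is convex. Since $\Sigma e=\sigma e$ and
$e\perp v-u$, we have $\|x-u\|_\Sigma^2=\|v-u\|_\Sigma^2+\sigma s^2$, where
$s^2=r-\|v\|^2$.
\end{proof}

\begin{theorem}\label{thm}
All local minimizers of \eqref{P1}, and hence of \eqref{prox}, are global.
\end{theorem}

\begin{proof}
Let $x^*=v^*+s^*e$ be a local minimizer and $r^*=\|x^*\|^2$. Replacing $e$ by
$-e$ does not change \eqref{P2}, so we may take $s^*\ge0$. The continuous map
\[
  X:C\to\R^N,\qquad X(v,r)=v+\sqrt{r-\|v\|^2}\;e,
\]
sends $(v^*,r^*)$ to $x^*$, and $g=f\circ X$ by Lemma~\ref{lem}. Thus $(v^*,r^*)$
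is a local minimizer of the convex problem \eqref{P2}, and therefore a global
one. For every $x\in\R^N$ we conclude that
$f(x)=g(v,r)\ge g(v^*,r^*)=f(x^*)$.
\end{proof}

The uniqueness statement of \cite[Corollary 2.6]{RMB} can also be read off
\eqref{P2}. We prove it under the weaker hypothesis that appears in
\cite[Section 2]{HSY}.

\begin{corollary}\label{cor}
If $u$ is not orthogonal to $E$, and in particular if $u>0$, then \eqref{P1} has
exactly one local minimizer.
\end{corollary}

\begin{proof}
A minimizer exists because $f$ is continuous and coercive. Let $p\ne0$ be the
orthogonal projection of $u$ onto $E$. Then $p\perp e$ and $\Sigma p=\sigma p$,
so
\[
  g(v+\varepsilon p,r)=g(v,r)-2\varepsilon\sigma\|p\|^2 .
\]
If $r>\|v\|^2$, this move stays in $C$ for small $\varepsilon>0$. Hence all
minimizers of \eqref{P2} lie on the paraboloid $r=\|v\|^2$. They form a convex
set and the paraboloid contains no segment, so there is only one, say
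$(v^*,\|v^*\|^2)$. By the proof of Theorem~\ref{thm}, every local minimizer of
\eqref{P1} corresponds to this pair. It therefore has $s=0$ and equals $v^*$.
Finally, $E$ contains a coordinate vector, so no $u>0$ is orthogonal to $E$.
\end{proof}

In terms of \eqref{prox}, the minimizer is unique whenever $w$ is not orthogonal
to the top eigenspace of $A^HA$.

\begin{remark}
The repeated eigenvalue served only to provide a lowest eigenvector orthogonal to
$u$. The proof of Theorem~\ref{thm} therefore also covers
\cite[Corollary 1(iii)]{XSFX}, where such a vector is assumed and a separate
argument is given. Without such a vector the conclusion can fail. For $N=1$,
$b=2$ and $\Sigma=u=1$ we have $f(-1+t)=5+t^2(t-1)(t-3)$, so $x=-1$ is a local
minimizer with value $5$, while $f(1)=1$.
\end{remark}

\begin{remark}
Lemma~\ref{lem} and Theorem~\ref{thm} need only the convexity of the term
$(r-b)^2$. They remain true when it is replaced by any convex function
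$\phi:[0,\infty)\to\R$, smooth or not. Examples are the robust loss $|r-b|$ and
the amplitude loss $(\sqrt r-\sqrt b)^2$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that, on each of the half-spaces $s\ge0$ and $s\le0$, problem
\eqref{P1} is the same convex problem \eqref{P2} written in other coordinates.
The complex structure of \eqref{prox} enters only by supplying the direction $e$
that separates them. The proofs in \cite{RMB,XSFX} must derive conditions that a
local minimizer satisfies and then show that these conditions suffice for global
optimality. Here neither step is needed: the theorem follows from one Pythagorean
identity, the continuity of the square root, and the fact that local minimizers
of convex problems are global.

\end{document}
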